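# The Attainable Regret Functions of On-line Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices to $n$ buyers whose valuations are drawn independently according to an unknown demand curve. Kleinberg and Leighton proved that, for almost every curve in a smooth family, any strategy has regret of order at least $\sqrt n$ for infinitely many $n$. We strengthen this lower bound to a characterization. Regarding regret as a function of the optimal price and of $n$, we determine up to a constant factor *all* the functions that a strategy can attain. They are the solutions of one explicit inequality, whose form depends on whether the optimal revenue is known.

It follows that the exceptional null set in Kleinberg and Leighton's theorem is countable, and can contain any given countable set. We also obtain the best possible lower bound valid for all large $n$. Every strategy that is not told $n$ has regret eventually exceeding a nondecreasing function $g(n)$, on almost every curve, if and only if $\sum g(n)n^{-3/2}<\infty$.

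## 1 Introduction

In an on-line posted-price auction, the seller offers buyer $i$ a price $x_i\in[0,1]$ and sees only whether it is accepted. With random valuations, the price $x$ is accepted with probability $D(x)$, where $D$ is the unknown demand curve. Let $x^*$ maximize $xD(x)$. The *regret* of a strategy is $nx^*D(x^*)$ minus its expected revenue. Strategies may be randomized and may depend on $n$. Those that do not depend on $n$ are called *uniform*.

Kleinberg and Leighton [10] showed that regret $O(\sqrt{n\log n})$ is attainable when $xD(x)$ has a unique, non-degenerate maximum. Their main result is a lower bound for a family $\mathcal D=\{D_t:0.3\le t\le0.4\}$, in which $D_t$ has optimal price $t$. It says that for every strategy and almost every $t$, the regret on $D_t$ is not $o(\sqrt n)$ [10, Theorem 3.9].

That theorem allows exceptional curves, and on each remaining curve it allows exceptional values of $n$. How large can these exceptions be, and what do they cost elsewhere? More generally, suppose the seller names a target $\Phi(t,n)$ for her regret on $n$ buyers when the optimal price is $t$. Which targets can she meet?

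We consider classes $\mathcal C$ of demand curves whose optimal prices fill an interval $I$. We call a class *regular* if it satisfies the non-degeneracy hypothesis of [10] with common constants. Two kinds of regular class, defined precisely in Section 2.1, behave differently.

**Pivoting:** The optimal revenue is unknown, and curves with different optimal prices can cross at the optimal price of one of them. The full nonparametric class is an example.

**Level:** All curves have the same optimal revenue, and the optimal price can be moved smoothly. The family $\mathcal D$ is an example.

For a given strategy, let $R(t,n)$ be the supremum of its regret on $n$ buyers over the curves in $\mathcal C$ with optimal price $t$. For $\mathcal C=\mathcal D$ this is just the regret on $D_t$. A *target* is any function $\Phi:I\times\mathbb N\to[1,\infty]$. In the following theorems, $c$ and $C$ are positive constants depending only on the class.

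**Theorem 1.1.** *Let $\mathcal C$ be a pivoting class. For every strategy, the target $\Phi=C(1+R)$ satisfies*

$$\Phi(s,n)+\Phi(t,n)\ \ge\ n\varepsilon^2\exp\bigl(-\varepsilon^2\Phi(t,n)\bigr)\tag{1}$$

*for all $n$ and all distinct $s,t\in I$, where $\varepsilon=|s-t|$. Conversely, for every target satisfying (1) there is a deterministic strategy with $R\le C\Phi$. The strategy can be taken uniform if $\Phi$ is nondecreasing in $n$.*

**Theorem 1.2.** *Let $\mathcal C$ be a level class. Then all the assertions of Theorem 1.1 hold with (1) replaced by*

$$\Phi(s,n)+\Phi(t,n)\ \ge\ \min\left\{n\varepsilon^2,\ \frac1{\varepsilon^2}\log\Bigl(2+\frac1{\varepsilon^2\Phi(t,n)}\Bigr)\right\}.\tag{2}$$

Thus, up to a constant factor, every lower bound on $1+R$ for the family $\mathcal D$ follows from (2). In particular, we get the following sharp forms of Kleinberg and Leighton's theorem.

**Theorem 1.3.** *Let $\mathcal C=\mathcal D$, or any other level class.*

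1. *Every strategy has $\limsup_n R(t,n)/\sqrt n\ge c$ for all but countably many $t$. Conversely, given a countable $E\subset I$, some uniform strategy has $\sup_nR(t,n)<\infty$ for each $t\in E$, and $\sup_tR(t,n)=O(\sqrt{n\log n})$.*
2. *Let $g\ge1$ be nondecreasing. If $\sum g(n)n^{-3/2}<\infty$, every uniform strategy has $R(t,n)/g(n)\to\infty$ for almost every $t$. There is a single uniform strategy which, whenever the series diverges, has $\liminf_nR(t,n)/g(n)=0$ for almost every $t$.*
3. *Let $0<\beta<1/2$. For every uniform strategy, the set of $t$ such that $R(t,n)\le n^\beta$ infinitely often has Hausdorff dimension at most $\beta/(1-\beta)$. The strategy of part 2 attains equality.*
4. *Let $A\ge1$. If $\sup_tR(t,n)\le A\sqrt n$ for a given $n$, then $1+R(t,n)\ge e^{-CA^2}\sqrt n$ for every $t$. Conversely, given $t_0\in I$, some uniform strategy has $\sup_tR(t,n)\le CA\sqrt n$ and $R(t_0,n)\le C(1+e^{-A^2}\sqrt n)$ for all $n$.*

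By part 2, a uniform strategy on almost every curve has regret above $\sqrt n/(\log n)^{1+\delta}$ for all large $n$, whenever $\delta>0$. This fails for $\delta=0$. By part 4, a strategy with worst-case regret $O(\sqrt n)$ has regret $\Omega(\sqrt n)$ on every curve. Part 4 also shows that bounded regret on even one curve forces worst-case regret $\Omega(\sqrt{n\log n})$.

The main work lies in the converse halves of Theorems 1.1 and 1.2. They assume no continuity of the target, lose no logarithmic factor, and meet a nondecreasing target at all horizons at once. Our strategies use the constants of the class. We do not optimize constant factors or consider running time.

### 1.1 Related work

The worst-case order $\sqrt n$ is well understood. Broder and Rusmevichientong [2] and Keskin and Zeevi [8] proved minimax lower bounds of this order for parametric demand. Cope [5] and Hong, Li and Luo [7] obtained $O(\sqrt n)$ regret, under concavity-type and smoothness assumptions, from the method of Kiefer and Wolfowitz [9]. This rate corresponds to the single target $\Phi=\sqrt n$, and we use the same method as a subroutine. Dai, Lin and Slivkins [6] recently proved instance-wise lower bounds for pricing with menus, including bounds which, like that of [10], hold at infinitely many horizons.

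The closest predecessor of Theorems 1.1 and 1.2 is Lattimore's Pareto regret frontier [12]. For finitely many unrelated arms and one fixed horizon, he showed that the attainable vectors of worst-case regrets are essentially those with $B_i\ge\min\{n,\sum_{j\ne i}n/B_j\}$. We ask his question for a continuum of related prices and for all horizons simultaneously. Here the answer involves only pairs of prices.

Our lower bounds use familiar tools. The idea of bounding information by regret is from [10], and the necessity of (1) is essentially the two-point argument of [2]. The logarithm in (2) is analogous to the penalty in Brown and Low's constrained risk inequality [3]. Bubeck, Perchet and Rigollet [4] studied bounded regret for bandits with a known optimal mean. The test in Section 3.2 uses a boundary of the type given by Robbins [13].

Theorem 1.3 concerns what statisticians call superefficiency. Vovk [15] reviews Le Cam's null-set theorem and proves countability for computable estimators. Kleinberg and Slivkins [11] showed that countability of a compact space of arms separates nearly logarithmic regret from $\sqrt n$ regret in Lipschitz bandits. Our countability assertion is the easiest part of Theorem 1.3, and could also be extracted from Proposition 3.8 of [10].

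## 2 Unknown optimal revenue

### 2.1 Preliminaries

Put $r_D(x)=x^*D(x^*)-xD(x)$, so that the regret is $\mathbf E\sum_{i\le n}r_D(x_i)$. Logarithms are natural, and $\mathrm{kl}(p,q)$ is the relative entropy between Bernoulli distributions.

A class is **regular** if its optimal prices form a compact interval $I$ of positive length and there are constants $0<b\le1\le B$ and $h>0$ with the following property. For each curve $D$ in the class, with optimal price $t$, the function $r_D$ is differentiable on $[t-h,t+h]\subset[0,1]$, and

$$b(x-t)^2\le r_D(x)\le B(x-t)^2\quad(0\le x\le1),\qquad b\le\frac{r_D'(x)}{x-t}\le B\quad(0<|x-t|\le h).\tag{3}$$

Each curve satisfying the hypothesis of [10, Theorem 1.2] satisfies (3) for some constants. This follows from Lemma 3.11 of that paper and the definition of the second derivative.

A regular class is **pivoting** if there is $\Gamma\ge1$ such that, for all distinct $s,t\in I$, it contains curves $D,D'$ with optimal prices $t,s$ respectively and

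$$\mathrm{kl}(D(x),D'(x))\le\Gamma(s-t)^2(x-t)^2\quad\text{for all }x.\tag{4}$$

A regular class is **level** if all its curves have the same optimal revenue $\mu=x^*D(x^*)$, and it contains curves $D_t$ with optimal prices $t$, one for each $t\in I$, such that for some $\Gamma\ge1$

$$\mathrm{kl}(D_s(x),D_t(x))\le\Gamma(s-t)^2\bigl((x-s)^2+(s-t)^2\bigr)\quad\text{for all }s,t,x.\tag{5}$$

Write $\lambda D$ for the curve obtained from $D$ by giving a fraction $1-\lambda$ of the buyers valuation zero.

**Lemma 2.1.** *The family $\mathcal D$ is level. The family $\mathcal D^+=\{\lambda D:D\in\mathcal D,\ 1/4\le\lambda\le1\}$ is pivoting.*

The verification is in Appendix A. It follows that the class of *all* demand curves satisfying (3), with optimal price in $[0.3,0.4]$, is pivoting when $b,h$ are small and $B$ is large.

Note that increasing a target pointwise preserves each of (1) and (2).

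### 2.2 Lower bound

Fix $n$ and a strategy, and put $V(t)=1+R(t,n)/b$. Let $\bar x_m$ be the average of the first $m\le n$ prices. If $D\in\mathcal C$ has optimal price $t$, then (3) and the inequalities of Jensen and Markov give

$$\Pr\nolimits_D\bigl(|\bar x_m-t|\ge\varepsilon/2\bigr)\le\frac{4V(t)}{m\varepsilon^2}.\tag{6}$$

By the chain rule, the relative entropy between the laws of the first $m$ transactions under $D$ and $D'$ is $\mathbf E_D\sum_{i\le m}\mathrm{kl}(D(x_i),D'(x_i))$.

**Theorem 2.2.** *In a pivoting class, $8\Gamma V$ satisfies (1).*

*Proof.* Take $D,D'$ from (4). The relative entropy for $n$ transactions is at most $\Gamma\varepsilon^2V(t)$. The Bretagnolle–Huber inequality [14, Lemma 2.6] gives $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $F$. Apply it to $F=\{|\bar x_n-t|\ge\varepsilon/2\}$. On $F^c$ we have $|\bar x_n-s|\ge\varepsilon/2$, so (6) yields

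$$\frac{4(V(t)+V(s))}{n\varepsilon^2}\ge\frac12e^{-\Gamma\varepsilon^2V(t)}.\qquad\square$$

### 2.3 Upper bound

**Theorem 2.3.** *For any regular class and any target satisfying (1), some deterministic strategy has $R\le C\Phi$. It can be taken uniform if $\Phi$ is nondecreasing in $n$.*

Together with Theorem 2.2, this proves Theorem 1.1.

#### 2.3.1 Outline of the proof

The strategy works in phases with geometrically increasing budgets. With budget $\rho$, it locates the optimal price to within about $\rho^{-1/2}$. Among the prices near its estimate, it chooses the one whose target stays below $\rho$ for the longest time, and commits to that price for that long.

Once $\rho\ge\Phi(t,n)$, the commitment will probably outlast buyer $n$. The difficulty is with the earlier commitments. Comparing each of their prices with $t$ in (1) bounds its cost by about $\Phi(t,n)$, but there may be $\log\Phi(t,n)$ of them. We remove this logarithm by also comparing the committed prices with one another.

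#### 2.3.2 Definition of the strategy

We first make two reductions, which apply equally to (2).

We may assume that $\Phi$ is nondecreasing in $n$. Otherwise, for each horizon $n$ use the target that equals $\Phi(t,n)$ at all times $m\le n$ and $\infty$ afterwards. It satisfies the same inequality.

We may also assume that $\Phi$ is lower semicontinuous in $t$. Its lower semicontinuous envelope is no larger, is still nondecreasing in $n$, and satisfies the same inequality by passage to the limit.

Define the *lifetime*

$$N(a,\rho)=\sup\{m\ge1:\Phi(a,m)\le\rho\}\in\{0,1,\dots,\infty\},$$

with $\sup\emptyset=0$. The sets $\{a:\Phi(a,m)\le\rho\}$ are closed and decrease with $m$. Hence $N(\cdot,\rho)$ attains its maximum on every nonempty compact subset of $I$.

**Lemma 2.4.** *For a regular class there is a constant $C_0$ with the following property. For each real $m\ge1$, a deterministic procedure $\mathrm{Search}(m)$ serves a fixed positive number of buyers and returns $z\in I$. On any curve in the class, with optimal price $t$, its expected regret is at most $C_0m$, and $\Pr(|z-t|\ge y)\le C_0e^{-my^2}$ for all $y\ge0$.*

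The proof is in Appendix B. Let $K$ be a large constant. A **phase with budget $\rho\ge1$** has three steps.

1. Run $\mathrm{Search}(K\rho)$, obtaining $z$.
2. Among the $a\in I$ with $|a-z|\le1/(4\sqrt\rho)$, choose one with the largest lifetime $N=N(a,\rho)$.
3. If $N$ is at least the number of buyers served so far, offer $a$ to the next $N$ buyers. We call this a *commitment*. Otherwise end the phase at once.

The strategy runs phases $j=0,1,\dots$ with budgets $\rho_j=4^j$.

For the analysis, fix $n$ and a curve $D$ with optimal price $t$. Put $\varphi=\Phi(t,n)$, which we may assume finite. Give each search and each commitment its own infinite independent supply of buyers, so that a phase is defined even beyond buyer $n$.

A phase is *reached* if fewer than $n$ buyers precede it. Let $\Lambda$ be the sum of the budgets of the reached phases. The searches contribute at most $C_0K\,\mathbf E\Lambda$ to the regret.

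A search *misses* if $|z-t|>1/(4\sqrt\rho)$. Given the earlier phases, this has probability at most $\eta=C_0e^{-K/16}$. If there is no miss, then $t$ is a candidate in step 2. Therefore

$$\rho\ge\varphi\text{ and no miss}\quad\Longrightarrow\quad N\ge n\ \text{ and }\ |a-t|\le1/(2\sqrt\rho).\tag{7}$$

#### 2.3.3 Definition of safety

A *record* is a triple $(a,\tau,\rho)$ with $a\in I$, $1\le\tau\le n$ and $\Phi(a,\tau)\le\rho$. Write $d=|a-t|$. The *weight* of the record is $\tau d^2$. Its *scale* is the integer $i$ with $2^{-i-1}<d\le2^{-i}$. Records with $d=0$ have weight zero and may be omitted from all sums.

A commitment serving $\tau\ge1$ of the first $n$ buyers gives a record, and its regret is at most $B$ times the weight. The commitment is *complete* if $\tau=N$.

Call a record **$M$-safe** if

$$md^2\le M\bigl(\rho+\Phi(s,m)\bigr)\quad\text{whenever }1\le m\le\tau,\ s\in I,\ |s-t|\le d/2.$$

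**Lemma 2.5.** *Consider finitely many $M$-safe records whose budgets sum to at most $P$.*

1. *Each has weight at most $M(\varphi+\rho)$, where $\rho$ is its budget.*
2. *If their scales are distinct, their total weight is at most $3M(\varphi+P)$.*
3. *If they come from complete commitments in one run, their total weight is at most $15M(\varphi+P)$.*

*Proof.* For part 1, take $s=t$ and $m=\tau$.

For part 2, treat even and odd scales separately. Within one parity, list the records in order of nondecreasing budget, with weights $w_1,w_2,\dots$. Take $j<l$ and put $m=\min(\tau_j,\tau_l)$. One of the two prices is at most half as far from $t$ as the other. Apply the safety of the farther record, with $s$ equal to the nearer price. This gives

$$\min(w_j,w_l)\le m\max(d_j,d_l)^2\le M(\rho_j+\rho_l)\le2M\rho_l.$$

Now use the identity

$$\sum_lw_l=\max_lw_l+\sum_{l\ge2}\min\Bigl(w_l,\ \max_{j<l}w_j\Bigr).$$

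By part 1, its right side is at most $M\varphi+3M\sum_l\rho_l$. Adding the two parities proves part 2.

For part 3, keep only the last of the given commitments at each scale. By step 3, it serves at least as many buyers as all earlier commitments together. Distances within a scale differ by less than a factor of 2, so it carries at least a fifth of the weight at its scale. Now apply part 2. $\square$

#### 2.3.4 Proof of the upper bound

Under (1), every record is $4e^{3\rho d^2}$-safe. Indeed, if $|s-t|\le d/2$, then $\varepsilon=|s-a|$ lies in $[d/2,3d/2]$. For $m\le\tau$, inequality (1) applied to $s$ and $a$ gives

$$\Phi(s,m)+\rho\ge m\varepsilon^2e^{-\varepsilon^2\rho}\ge\tfrac14md^2e^{-3\rho d^2}.$$

Choose $K\ge64$ so that $\eta\le1/8$. Let $J$ be the least index with $\rho_J\ge\varphi$. Then $\rho_J\le4\varphi$ and $\sum_{j<J}\rho_j\le2\varphi$. By (7), a reached phase $j\ge J$ is the last one reached unless its search misses. Thus phase $J+i$ is reached with probability at most $8^{-i}$, and $\mathbf E\Lambda\le10\varphi$.

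It remains to bound the expected weight of the commitments. Let $a_j$ be the price chosen in phase $j$, and put $Y_j=\rho_j(a_j-t)^2$. If $Y_j\ge y\ge1$, the search erred by at least $\frac12\sqrt{y/\rho_j}$. So, given the earlier phases,

$$\Pr(Y_j\ge y)\le C_0e^{-16y}\qquad(y\ge1).\tag{8}$$

**Case 1: $j\ge J$.** By Lemma 2.5(1), the weight is at most $8\rho_je^{3Y_j}$. Its conditional expectation is $O(\rho_j)$ by (8). These phases contribute $O(\mathbf E\Lambda)$.

**Case 2: $j<J$ and $Y_j\le1$.** These records are $4e^3$-safe, and at most one of them is incomplete. Parts 1 and 3 of Lemma 2.5 bound their total weight by $O(\varphi)$.

**Case 3: $j<J$ and $4^k<Y_j\le4^{k+1}$ for some integer $k\ge0$.** Let $w_{j,k}$ be the supremum of the weights of all records with budget $\rho_j$ and $2^{k-j}<d\le2^{k-j+1}$, or zero if there are none. This number is not random. For fixed $k$, different values of $j$ give different scales. Lemma 2.5(2) therefore gives

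$$\sum_{j<J}w_{j,k}\le36\varphi\,e^{12\cdot4^k}.$$

By (8), the expected total weight in this case is at most $36C_0\varphi\sum_{k\ge0}e^{-4\cdot4^k}=O(\varphi)$.

This proves Theorem 2.3. $\square$

## 3 Known optimal revenue

Throughout this section the class is level. A seller who repeats one price can now learn that it is wrong, by comparing her revenue with $\mu$.

### 3.1 Lower bound

**Theorem 3.1.** *With $V$ as in Section 2.2, the target $(72\Gamma)^2V$ satisfies (2).*

*Proof.* Put $U=V(s)+V(t)$ and $\theta=1/(72\Gamma)$. If $U>n\varepsilon^2/16$, we are done. Otherwise stop the auction after $m=\lceil16U/\varepsilon^2\rceil\le n$ buyers. Note that $m\le17U/\varepsilon^2$.

By (6), the event $|\bar x_m-s|<\varepsilon/2$ has probability at least $3/4$ under $D_s$. Under $D_t$ it has probability at most $q=V(t)/(4U)\le1/4$. By the data-processing inequality, the relative entropy between the two laws is at least

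$$\tfrac34\log(1/q)-\log2\ge\tfrac14\log(1/q).$$

By (5), it is at most $\Gamma(\varepsilon^2V(s)+m\varepsilon^4)\le18\Gamma\varepsilon^2U$.

Writing $u=\varepsilon^2U$ and $v=\varepsilon^2V(t)$, we obtain $u\ge\theta\log(4u/v)$. Since $u\ge v$, this implies $u\ge\theta$, and hence $4u/v\ge2+\theta/v$. By concavity,

$$u\ge\theta\log(2+\theta/v)\ge\theta^2\log(2+1/v).$$

Since $\theta^{-2}V\ge V$, the theorem follows. $\square$

We will use the following consequence of (2) twice.

**Lemma 3.2.** *Let $\Phi$ satisfy (2). If $\Phi(s,n),\Phi(t,n)\le\rho$ and $|s-t|\le1/(2\sqrt\rho)$, then $n(s-t)^2\le2\rho$.*

*Proof.* For $s\ne t$, the second entry of the minimum in (2) is at least $4\rho\log2>2\rho$. So the first entry is at most $2\rho$. $\square$

### 3.2 Upper bound

Let $\Phi$ satisfy (2). We keep the reductions, phases and notation of Sections 2.3.2 and 2.3.3, and add an alarm. Let $L\ge\max(5,4B)$ be a large constant, and put

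$$H_\rho(\tau)=L\sqrt{(\rho^2+\tau)\log(e+\tau/\rho^2)}\ \ge\ L\rho.$$

The *deficit* $X_\tau$ of a commitment is $\tau\mu$ minus the revenue from its first $\tau$ buyers. As soon as $X_\tau>H_\rho(\tau)$, an *alarm* ends the phase, and the next budget is $4H_\rho(\tau)$. If a phase ends without an alarm, the next budget is $4\rho$. The first budget is $\rho_0=1$. The jump after an alarm allows the loss just detected to be charged to the next budget.

Write $X_\tau=\tau r_D(a)+W_\tau$. Given $a$, the increments of $W$ are independent and centered, and each ranges over an interval of length at most 1. Using the commitment's entire supply of buyers, define

$$Z=\sup\{|W_\tau|:\tau\ge1,\ |W_\tau|>H_\rho(\tau)/2\},$$

with $Z=0$ if the set is empty or there is no commitment.

**Lemma 3.3.** *Given the earlier phases, $\mathbf EZ\le4\rho e^{-L^2/16}$ and $\Pr(Z>0)\le4e^{-L^2/16}$.*

*Proof.* For $k\ge0$, put $T_k=2^{k+1}\rho^2$ and $W_k^*=\max_{\tau\le T_k}|W_\tau|$. Suppose $2^k\le1+\tau/\rho^2<2^{k+1}$. Then $\tau\le T_k$ and $\log(e+\tau/\rho^2)\ge(k+1)/2$, so

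$$H_\rho(\tau)/2\ge y_k:=\tfrac14L\sqrt{(k+1)T_k}.$$

Hoeffding's maximal inequality gives $\Pr(W_k^*>y_k)\le2e^{-L^2(k+1)/8}$. Doob's inequality gives $\mathbf E(W_k^*)^2\le T_k$. By Cauchy–Schwarz,

$$\mathbf EZ\le\sum_{k\ge0}\sqrt{2T_k}\,e^{-L^2(k+1)/16}\le4\rho e^{-L^2/16}.$$

The second assertion follows because $Z>0$ implies $Z\ge\rho$. $\square$

**Lemma 3.4.** *A record with $\tau r_D(a)\le3H_\rho(\tau)$ is $M$-safe, where $M=81(3L/b)^3$.*

*Proof.* Assume $d>0$, and put $\ell=3L/b$, $u=\tau/\rho^2$ and $y=1/(\rho d^2)$. The weight is $\rho u/y$, and the hypothesis gives

$$u/y\le\ell\sqrt{(1+u)\log(e+u)}.$$

If $u\le1$, the weight is at most $2\ell\rho$, which suffices.

If $u>1$, then $u\le2\ell^2y^2\log(e+u)$. Since $\log(e+u)\le2\sqrt u$, we get $u\le(2\ell y)^4$. Hence

$$\log(e+u)\le4\log(2+2\ell y)\le8\ell\log(2+y).$$

Substituting this back gives

$$\tau d^2\le16\ell^3d^{-2}\log\bigl(2+1/(\rho d^2)\bigr).$$

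Now let $m\le\tau$ and $|s-t|\le d/2$, and put $\varepsilon=|s-a|\in[d/2,3d/2]$. Then

$$md^2\le\min\Bigl\{4m\varepsilon^2,\ 81\ell^3\varepsilon^{-2}\log\bigl(2+1/(\rho\varepsilon^2)\bigr)\Bigr\}.$$

Since $\Phi(a,m)\le\rho$, inequality (2) bounds this by $81\ell^3(\rho+\Phi(s,m))$. $\square$

Consider a commitment with record $(a,\tau,\rho)$. No alarm sounded before its $\tau$-th buyer, so $X_\tau\le H_\rho(\tau)+1\le2H_\rho(\tau)$. There are two possibilities.

- It is *noisy*, meaning that $|W_\tau|>H_\rho(\tau)/2$. Then $H_\rho(\tau)\le2Z$, and its regret $\tau r_D(a)$ is at most $5Z$.
- Otherwise it is *quiet*. Then $\tau r_D(a)\le3H_\rho(\tau)$, so its record is $M$-safe. If an alarm sounds at $\tau$, we also have $H_\rho(\tau)\le2\tau r_D(a)\le2BM(\rho+\varphi)$, by Lemma 2.5(1).

Let $Z_j$ be the value of $Z$ in phase $j$. We conclude that whenever phase $j+1$ is reached,

$$\rho_{j+1}\le4\rho_j+8BM(\rho_j+\varphi)+8Z_j.\tag{9}$$

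**Lemma 3.5.** *For suitable constants $L$ and $K$, we have $\mathbf E\Lambda=O(\varphi)$.*

*Proof.* Suppose phase $j$ is reached with $\rho_j\ge\varphi$, its search does not miss, and $Z_j=0$. By (7) and Lemma 3.2, we have $N\ge n$ and $n(a-t)^2\le2\rho_j$. For all $\tau\le n$, therefore,

$$X_\tau\le2B\rho_j+H_{\rho_j}(\tau)/2\le H_{\rho_j}(\tau).$$

No alarm sounds by buyer $n$, and phase $j+1$ is not reached.

Combine this with (9) and Lemma 3.3. If phase $j$ is reached and $\rho_j\ge\varphi$, then, given the earlier phases,

$$\mathbf E\bigl[\rho_{j+1}\mathbf 1\{j+1\text{ reached}\}\bigr]\le\Bigl((4+16BM)\bigl(\eta+4e^{-L^2/16}\bigr)+32e^{-L^2/16}\Bigr)\rho_j.$$

The constant $M$ is polynomial in $L$ and does not depend on $K$. Choosing first $L$ and then $K$ large makes the right side at most $\rho_j/2$.

Budgets at least quadruple from one phase to the next, so those below $\varphi$ sum to at most $2\varphi$. By Lemma 3.3, the corresponding $Z_j$ have expected sum $O(\varphi)$. By (9), the first reached budget that is at least $\varphi$ contributes $O(\varphi)$ to $\mathbf E\Lambda$. (If that budget is $\rho_0$, it equals 1.) The expected contributions of its successors decrease geometrically. $\square$

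**Theorem 3.6.** *The strategy with alarms has $R\le C\Phi$.*

*Proof.* The searches cost $O(\mathbf E\Lambda)$ in expectation. So do the noisy commitments, by Lemma 3.3. Each quiet commitment is of at least one of three kinds.

- It belongs to the last reached phase. It then costs at most $BM(\varphi+\Lambda)$, by Lemma 2.5(1).
- It ends in an alarm and the next phase is reached. It then costs at most $3H_{\rho_j}(\tau)\le\rho_{j+1}$, so these commitments together cost at most $\Lambda$.
- It is complete. These commitments together cost at most $15BM(\varphi+\Lambda)$, by Lemma 2.5(3).

Lemma 3.5 finishes the proof. $\square$

Theorems 3.1 and 3.6 together prove Theorem 1.2.

## 4 Exceptional curves and horizons

We now prove Theorem 1.3. By Theorem 1.2, this is a matter of studying the solutions of (2).

### 4.1 Lower bounds

Fix a strategy, and let $\Phi=C(1+R)$ satisfy (2).

*Part 1.* Let $E_m$ be the set of $t$ with $\Phi(t,n)<\sqrt n/5$ for all $n\ge m$. Suppose two of its points are at distance $0<\varepsilon\le m^{-1/4}$, and take $n=\lceil\varepsilon^{-4}\rceil$. The left side of (2) is below $\frac{2\sqrt2}{5}\varepsilon^{-2}$. The right side is at least $\varepsilon^{-2}\log2$, which is larger. So each $E_m$ is finite. Their union contains every $t$ with $\limsup_n R(t,n)/\sqrt n<1/(5C)$.

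*Parts 2 and 3.* For $\rho\ge1$, cut $I$ into $\lceil2\sqrt\rho\rceil$ equal pieces. By Lemma 3.2,

$$\{t:\Phi(t,n)\le\rho\}\ \text{ is covered by at most }3\sqrt\rho\text{ intervals of length }\sqrt{2\rho/n}.\tag{10}$$

For a uniform strategy, $\Phi$ is nondecreasing in $n$. Fix an integer $A\ge1$. If $\Phi(t,n)\le Ag(n)$ for some $n\in[2^k,2^{k+1}]$, then $\Phi(t,2^k)\le Ag(2^{k+1})$. By (10), such $t$ form a set of outer measure at most $5Ag(2^{k+1})2^{-k/2}$. These bounds are summable when $\sum g(n)n^{-3/2}$ converges. The Borel–Cantelli lemma gives $\Phi/g\to\infty$, and hence $R/g\to\infty$, for almost every $t$.

Similarly, each $t$ in the set of part 3 lies, for infinitely many $k$, in a fixed union of $O(2^{k\beta/2})$ intervals of length $O(2^{-k(1-\beta)/2})$. The $\alpha$-th powers of all these lengths are summable when $\alpha>\beta/(1-\beta)$. This bounds the dimension.

*Part 4.* We have $\Phi(\cdot,n)\le A'\sqrt n$ with $A'=2CA$. Put $\varepsilon^2=3A'/\sqrt n$. If $\varepsilon>|I|/2$, then $\sqrt n=O(A)$ and the assertion is trivial. Otherwise choose $s\in I$ at distance $\varepsilon$ from $t$. The first entry of the minimum in (2) exceeds the left side, so the second entry is at most $2A'\sqrt n$. This gives

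$$\Phi(t,n)\ge\frac{e^{-6A'^2}}{3A'}\sqrt n.\qquad\square$$

**Remark 4.1.** Parts 2 and 3 require uniformity. A seller who is told $n$ can post one fixed price, chosen to sweep a grid of mesh $2^{-k}$ as $n$ runs from $2^k$ to $2^{k+1}-1$. She then has $\liminf_nR(t,n)=0$ for every $t$.

### 4.2 Upper bounds

It suffices to exhibit targets that satisfy (2) and are nondecreasing in $n$.

*Part 1.* Put $\Psi(n)=\sqrt{n\log(2+n)}$. For any target, the right side of (2) is at most $\Psi(n)$. When $\varepsilon^{-2}\le n$, this follows by taking the geometric mean of the two entries. Otherwise the first entry is below 1.

Enumerate $E$ as $t_1,t_2,\dots$. Choose finite $C_j\ge1$ exceeding $\varepsilon^{-2}\log(2+\varepsilon^{-2})$ for each $\varepsilon=|t_i-t_j|$ with $i<j$. Set $\Phi(t_j,n)=\min\{C_j,\Psi(n)\}$, and set $\Phi(t,n)=\Psi(n)$ for $t\notin E$. For any pair of prices, either one target equals $\Psi(n)$, or the two targets are $C_i$ and $C_j$. In both cases (2) holds.

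*Part 4.* Set $\Phi(t_0,n)=\max\{1,e^{-A^2}\sqrt n\}$, and set $\Phi(t,n)=3A\sqrt n$ for $t\ne t_0$. With $y=1/(\varepsilon^2\sqrt n)$, the right side of (2) is at most

$$\sqrt n\,\min\{1/y,\ y\log(2+ye^{A^2})\}.$$

This is at most $3A\sqrt n$, by the first entry when $y\ge1/A$ and by the second otherwise.

For parts 2 and 3, we use a strategy that favors prices with small denominators.

**Proposition 4.2.** *The following target satisfies (2):*

$$\Phi(t,n)=18\min_{p\in\mathbb Z,\ q\in\mathbb N}\bigl(q^4+n(t-p/q)^2\bigr).$$

*Proof.* Let $p/q$ and $p'/q'$ be minimizers for $s$ and $t$ respectively. If $|s-p/q|+|t-p'/q'|\ge\varepsilon/2$, the left side of (2) is at least $18n\varepsilon^2/8$.

Otherwise the two fractions are distinct and differ by less than $2\varepsilon$. Hence $\varepsilon^{-2}\le4q^2q'^2$. Using $\log(2+x)\le1+x$ and $\Phi(t,n)\ge q'^4$, the second entry of the minimum is at most

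$$4q^2q'^2+16q^4\le18(q^4+q'^4).\qquad\square$$

We need two classical theorems on Diophantine approximation; see [1].

- **Khintchine.** If $\psi$ is positive and nonincreasing and $\sum q\psi(q)=\infty$, then almost every $t$ satisfies $|t-p/q|<\psi(q)$ for infinitely many pairs $(p,q)$.
- **Jarník–Besicovitch.** For $\nu>2$, the set of $t$ satisfying $|t-p/q|<q^{-\nu}$ for infinitely many pairs has Hausdorff dimension $2/\nu$ in every interval.

*Part 2.* Suppose $\sum g(n)n^{-3/2}=\infty$. Fix $\delta>0$ and put $G(n)=\delta\min\{g(n),\sqrt n\}$. The series for $G$ also diverges. Indeed, either $G=\delta g$ eventually, or there are infinitely many $n$ with $g(n)\ge\sqrt n$, and each such block $[n,2n]$ contributes at least a fixed amount. In particular, $G$ is unbounded.

Let $n_q$ be the least $n$ with $G(n)\ge q^4$, and put

$$\psi(q)=\max_{n\ge n_q}\sqrt{G(n)/n}.$$

This function is nonincreasing, and $\psi(q)\ge q^2n_q^{-1/2}$. Therefore

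$$\sum_qq\psi(q)\ \ge\ \frac13\sum_qq^3\sum_{n\ge n_q}n^{-3/2}\ =\ \frac13\sum_nn^{-3/2}\sum_{q^4\le G(n)}q^3\ =\ \infty.$$

Whenever $|t-p/q|<\psi(q)$, the maximizing $n\ge n_q$ satisfies $\Phi(t,n)\le36G(n)\le36\delta g(n)$, where $\Phi$ is the target of Proposition 4.2. By Khintchine's theorem, for almost every $t$ this happens for arbitrarily large $n$. Let $\delta$ tend to zero along a sequence.

*Part 3.* Take $0<\beta'<\beta$ and $\nu=2(1-\beta')/\beta'$. If $|t-p/q|<q^{-\nu}$ and $n=\lceil q^{4/\beta'}\rceil$, then $\Phi(t,n)\le54n^{\beta'}$. By the Jarník–Besicovitch theorem, the set in part 3 has dimension at least $\beta'/(1-\beta')$. Letting $\beta'\to\beta$ completes the proof of Theorem 1.3. $\square$

### 4.3 General classes of demand curves

Regret can fall below $\sqrt n$ by nearly a logarithmic factor even when the optimal revenue is unknown.

**Corollary 4.3.** *For every regular class there is a uniform strategy such that, for almost every $t$, we have $R(t,n)\le C\sqrt n\,\log\log n/\log n$ for infinitely many $n$.*

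*Proof.* For $k\ge1$, put $\rho_k=(k!)^2$ and $n_k=k^2\rho_k^2$, and let $n_0=0$. Let $F_k$ be a periodic union of intervals of length $1/(k\cdot k!)$, with period $(1+2\sqrt{\log k})/k!$. For $n_{k-1}<n\le n_k$, set $\Phi(t,n)=\rho_k$ on $F_k$, and $\Phi(t,n)=k^2\rho_k$ elsewhere. This target is nondecreasing in $n$.

With $x=\varepsilon^2\rho_k$, the right side of (1) is at most $k^2\rho_kxe^{-x}$. This suffices if either price is outside $F_k$. If both lie in one interval of $F_k$, then $x\le k^{-2}$. If they lie in different intervals, then $x\ge4\log k$. In both cases $xe^{-x}\le k^{-2}$. So (1) holds and Theorem 2.3 applies.

Shift the sets $F_k$ independently and uniformly over their periods. Since $\sum_k1/(k(1+2\sqrt{\log k}))=\infty$, each $t$ almost surely lies in infinitely many of them. By Fubini's theorem, one fixed choice of shifts works for almost every $t$. Finally, for $t\in F_k$ we have $\Phi(t,n_k)=\sqrt{n_k}/k$, and $k$ has order $\log n_k/\log\log n_k$. $\square$

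## References

[1] V. Beresnevich, D. Dickinson, and S. Velani. Measure theoretic laws for lim sup sets. *Memoirs of the AMS*, 179(846), 2006.

[2] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60:965–980, 2012.

[3] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535, 1996.

[4] S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *Proc. COLT*, 2013.

[5] E. Cope. Regret and convergence bounds for a class of continuum-armed bandit problems. *IEEE Trans. Automatic Control*, 54:1243–1253, 2009.

[6] Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

[7] L. J. Hong, C. Li, and J. Luo. Finite-time regret analysis of Kiefer–Wolfowitz stochastic approximation algorithm and nonparametric multi-product dynamic pricing with unknown demand. *Naval Research Logistics*, 2020.

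[8] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62:1142–1167, 2014.

[9] J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.*, 23:462–466, 1952.

[10] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for on-line posted-price auctions. In *Proc. FOCS*, 2003. Numbering follows the version of April 17, 2007.

[11] R. Kleinberg and A. Slivkins. Sharp dichotomies for regret minimization in metric spaces. In *Proc. SODA*, 2010.

[12] T. Lattimore. The Pareto regret frontier for bandits. In *Proc. NIPS*, 2015.

[13] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41:1397–1409, 1970.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

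[15] V. Vovk. Superefficiency from the vantage point of computability. *Statistical Science*, 24:73–86, 2009.

## A Proof of Lemma 2.1

The curve $D_t$ of [10] is the convolution of

$$\max\Bigl\{1-2x,\ \frac{2t-x}{7t^2},\ \frac{1-x}2\Bigr\}$$

with a smooth even probability density supported on $[-0.01,0.01]$. We use the following facts from Lemma 3.1 and Appendix A of that paper.

- On $[0.295,0.405]$ we have $D_t(x)=(2t-x)/(7t^2)$.
- The optimal price is $t$, the optimal revenue is $1/7$, and $r_{D_t}(x)\ge b(x-t)^2$ for a fixed $b>0$.
- For $x\notin[0.1,0.6]$, the value $D_t(x)$ does not depend on $t$. For $x\in[0.1,0.6]$, it lies in $[0.2,0.8]$.

Also, $D_t(x)$ is jointly smooth in $(t,x)$, because the locations and sizes of the two kinks being smoothed are smooth functions of $t$.

For $|x-t|\le0.005$ we have $r_{D_t}(x)=(x-t)^2/(7t^2)$. Since $r_{D_t}\le1$ everywhere, both $\mathcal D$ and $\mathcal D^+$ are regular.

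Put $\varepsilon=|s-t|$. The derivative $\partial_tD_t(x)$ vanishes at $x=t$, so it is $O(|x-t|)$. Hence $|D_s(x)-D_t(x)|=O(\varepsilon(|x-s|+\varepsilon))$. The third fact and the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ now give (5).

For (4), put

$$\lambda=D_s(t)/D_t(t)=1-(1-t/s)^2\in[8/9,1],$$

and take $D=\frac\lambda2D_t$ and $D'=\frac12D_s$. Both lie in $\mathcal D^+$. On $(0,1)$, the ratio $D(x)/D'(x)$ equals 1 at $x=t$. Its derivative is $O(\varepsilon)$ on $[0.1,0.6]$ and zero elsewhere. Since $D'(x)\le1/2$,

$$\mathrm{kl}(D(x),D'(x))\le\bigl(D(x)/D'(x)-1\bigr)^2=O\bigl(\varepsilon^2(x-t)^2\bigr).$$

At $x=0$ and $x=1$ the two curves agree. $\square$

## B Proof of Lemma 2.4

The procedure is a coarse search followed by Kiefer–Wolfowitz iterations [9]. All constants depend only on $b,B,h$.

**Coarse search.** Fix a finite grid so fine that, for every curve in the class, some grid price has $r_D\le bh^2/32$. Any price farther than $h/4$ from $t$ has $r_D>bh^2/16$. Offer each grid price $\lceil C_1m\rceil$ times, and let $z_0$ be one that earns the most. If $C_1$ is large, Hoeffding's inequality gives $|z_0-t|\le h/4$ with probability at least $1-e^{-m}$. Call this event *success*. This step costs $O(m)$.

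**Iterations.** Let $\Pi$ be the projection onto $[z_0-h/4,z_0+h/4]$. Put $i_0=\lceil B/b\rceil+1$, $y_{i_0}=z_0$ and $\delta_i=(h/2)i^{-1/4}$. For $i_0\le i<T$, offer the two prices $y_i\pm\delta_i$, observe their revenues $Q_i^\pm$, and set

$$y_{i+1}=\Pi\Bigl(y_i+\frac{Q_i^+-Q_i^-}{2bi\delta_i}\Bigr).$$

Prices are clipped to $[0,1]$ if necessary. Return the point $z\in I$ nearest to $y_T$. The number $T$ is chosen below.

Condition on a successful value of $z_0$. Then $\Pi(t)=t$, and all prices offered lie within $h$ of $t$. By the mean value theorem and (3), the conditional mean of $(Q_i^+-Q_i^-)/(2\delta_i)$ is $-\alpha(\zeta-t)$, for some $\alpha\in[b,B]$ and some $\zeta$ with $|\zeta-y_i|\le\delta_i$. Note that $0\le1-\alpha/(bi)\le1-1/i$.

Put $u_i=(i-1)|y_i-t|$. Since $\Pi$ does not increase distances to $t$,

$$u_{i+1}\le|v_i+\xi_i|,\qquad|v_i|\le u_i+C_2i^{-1/4},\qquad|\xi_i|\le C_2i^{1/4},$$

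where $v_i$ is determined by the past and $\xi_i$ has conditional mean zero. For $\lambda\ge0$, Hoeffding's lemma gives

$$\mathbf E\cosh(\lambda u_{i+1})\le\exp\bigl(C_2\lambda i^{-1/4}+C_2^2\lambda^2i^{1/2}/2\bigr)\,\mathbf E\cosh(\lambda u_i).$$

Iterate this from $u_{i_0}\le i_0$, and use $\lambda i^{3/4}\le1+\lambda^2i^{3/2}$. The result is

$$\mathbf E\cosh(\lambda u_i)\le C_3\exp(C_3\lambda^2i^{3/2}).$$

Markov's inequality, optimized over $\lambda$, now yields

$$\Pr(|y_i-t|\ge y)\le C_4\exp(-c_1\sqrt i\,y^2).$$

In particular, $\mathbf E(y_i-t)^2=O(i^{-1/2})$.

Take $T=i_0+\lceil(m/c_1)^2\rceil$. Given success, the iterations have expected regret $O(\sum_{i<T}i^{-1/2})=O(m)$. Failure of the coarse search adds at most $2Te^{-m}=O(1)$.

Finally, $|z-t|\le|y_T-t|$. So for $0\le y\le1$,

$$\Pr(|z-t|\ge y)\le C_4e^{-my^2}+e^{-m}\le(C_4+1)e^{-my^2}.$$

For $y>1$ the probability is zero. $\square$
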